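\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Loja}{\L{}ojasiewicz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Zero loss at finite width for periodic signal recovery\\ using Cauchy transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

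\begin{document}
\maketitle

\begin{abstract}
We prove that gradient flow from a random initialization trains a sine network of finite width to a population loss of zero when the target is a finite sum of sinusoids. The required width is polynomial in the parameters of the problem and independent of the precision. The loss decays like $1/t$ up to logarithms, and the frequencies and amplitudes of the signal are recovered. Both layers have the same learning rate, there is no regularization, amplitudes may have either sign, and frequencies may be closer than the resolution of the window. The trainable frequencies are free if the sampling density has exponential tails, and are confined to a band by a $\tanh$ if the samples come from a bounded window. For an arbitrary target, the flow matches the best sum of separated sinusoids up to a factor close to one. The same theorem covers spike deconvolution and sigmoid networks with trainable biases. The proof establishes a Kurdyka-\Loja{} inequality with no additive error, by following an ascent path of the Cauchy transform of the error in the complex plane.
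\end{abstract}

\section{Introduction}

A network of fixed width trained on infinitely many samples has a degenerate tangent kernel, so convergence proofs based on its smallest eigenvalue do not apply. \citet{robin2022} proposed to work instead with Kurdyka-\Loja{} inequalities derived from Rayleigh quotients. For networks with trainable hidden units, they obtained two kinds of guarantee. Their Proposition~4.6 starts from a random initialization, but stops at a precision $\varepsilon$ on which the width depends. Their Proposition~4.7, on periodic signal recovery, has no such $\varepsilon$, but holds only where each neuron is already paired with one frequency of a well-separated signal. We prove a guarantee that is both global and exact, for periodic signals and for other models whose neurons have one nonlinear parameter.

\paragraph{Overview.}
Consider the sine network $f_\theta(x)=\sum_{i\le m}a_i\sin(\omega_i x)$, the target $f^*(x)=\sum_{j\le k}a_j^*\sin(\omega_j^*x)$, and the loss $\cL(\theta)=\mathbb{E}_{x\sim\cD}(f_\theta(x)-f^*(x))^2$. Let $P$ bound the bandwidth, the inverse of the smallest gap between frequencies, and the other parameters of the problem. We show that there is an absolute constant $c$ such that, if $m\ge P^c$, then with probability at least $1-e^{-\sqrt m}$ over the initialization, gradient flow satisfies
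\[ \forall t>0,\qquad \cL(\theta_t)\le P^c\,m\,\frac{\log^8(e+t)}{t}. \]
Proposition~\ref{prop:sine} gives the precise hypotheses. One draw of the initialization works for all such targets simultaneously. The network also converges to $f^*$ outside the sampling window.

\paragraph{Context.}
Convergence results for sums of sinusoids or spikes often start near the solution \citep{traonmilin2020,dacosta2023}, and the limited reach of a trainable frequency is a known obstacle \citep{hayes2023,poppel2026}. Mean-field analyses are global but asymptotic in the width \citep{chizat2018,petit2026}. At finite width, \citet{chizat2022} proves global convergence of conic particle descent, with a total variation penalty and a non-degeneracy assumption on the minimizer. \citet{decastro2026} add births and deaths of particles. \citet{marion2023} train sharp univariate sigmoids on two time scales, whose ratio depends on the desired precision.

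In teacher-student problems with Gaussian inputs, \citet{zhou2021} prove $\norm{\nabla\cL}\ge\kappa\,\cL$ below a loss threshold independent of the width, for absolute-value neurons with positive weights. \citet{zhou2024} handle signed ReLU networks with a schedule of weight decay and a convex intermediate stage. \citet{xu2023} prove global convergence for a single teacher neuron. For the models considered here, we know of no earlier proof that unregularized gradient flow at finite width, on one time scale, reaches zero loss from a random initialization for a general signed teacher.

\paragraph{Challenges.}
At a critical point, the correlation between the residual and a neuron has a double zero at every active neuron. Such interpolation conditions, and the uniqueness arguments that count these zeros, are classical in rational and exponential approximation \citep{meier1967,braess1986}. They do not settle the behavior of the flow, because neurons can merge while their amplitudes diverge with opposite signs. The gradient can then tend to zero at arbitrarily small positive losses (Proposition~\ref{prop:obstruction}), so there is no threshold of the type found by \citet{zhou2021}. The amplitudes must be controlled for all time, although no penalty acts on them. The kernel regime is of limited help here, since $m$ frozen random frequencies almost surely cannot represent a given nonzero target.

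\paragraph{Contributions.}
Sec.~\ref{sec:def} defines a class of analytic dictionaries. Sec.~\ref{sec:kl} presents our main inequality (Proposition~\ref{prop:late}), which bounds both the gradient from below and the growth of the amplitudes from above, with no assumption on the positions of the neurons. Global convergence follows (Theorem~\ref{thm:main}). Sec.~\ref{sec:cases} applies it to periodic signals, with infinite or finite data, to deconvolution and to sigmoid networks. It also shows that the exponent of the inequality is optimal. Proofs are in the appendix.

\section{Definitions for dictionaries and Cauchy transforms}\label{sec:def}

Let $\cH$ be a real Hilbert space. On its complexification, $\langle\cdot,\cdot\rangle$ denotes the bilinear extension of the inner product and $\norm{\cdot}$ the Hermitian norm. A \emph{measure} is a real signed measure $\nu$ with finite support. Its total variation is $|\nu|$ and its Cauchy transform is
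\[ C_\nu(z)=\int\frac{\dd\nu(x)}{z-x}. \]

\begin{definition}[Dictionary network]
A dictionary consists of open intervals $K\subseteq I\subseteq\R$ and $C^2$ maps $\phi:I\to\cH$ and $\chi:\R\to I$. For a measure $\nu$ on $I$, write $\phi_\nu=\int\phi\dd\nu$. A parameter $\theta=(a,u)\in\R^m\times\R^m$ defines the amplitudes $a_i$, the positions $w_i=\chi(u_i)$, and the measure $\mu_\theta=\sum_i a_i\delta_{w_i}$. For a target $f^*\in\cH$, the loss is $\cL(\theta)=\norm{\phi_{\mu_\theta}-f^*}^2$.
\end{definition}

The interval $K$ is where the teacher's neurons are sought, and the student's neurons are free to leave it. The gradient flow $\partial_t\theta=-\nabla\cL(\theta)$ is unique. It exists for all $t\ge0$, because $\int\norm{\partial_t\theta}^2\dd t\le\cL(\theta_0)$.

\begin{definition}[Admissibility]
Let $\cO=\{z:\re z\in K,\ |\im z|<1/B\}$. A dictionary is $B$-admissible if the following hold.
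\begin{itemize}
\item[(H1)] The length of $K$ is at most $B$, and $1/B\le|\chi'(u)|\le B$ whenever $\chi(u)\in K$. The restriction of $\phi$ to $K$ extends holomorphically to $\cO$, with $\norm{\phi}\le B$ there.
\item[(H2)] For every measure $\nu$ on $I$ and every $z\in\cO\setminus\R$,
\[ \Big\lVert\int\frac{\phi(x)-\phi(z)}{x-z}\dd\nu(x)\Big\rVert\le B\norm{\phi_\nu}. \]
\item[(H3)] For every measure $\nu$ on $I$, every $q\ge1$, and every $z$ with $\im z=1$ and $\dist(\re z,K)\le2$,
\[ |C_\nu(z)|\le(Bq)^{Bq}\norm{\phi_\nu}+Be^{-q}|\nu|. \]
\end{itemize}
\end{definition}

For sinusoids, (H2) expresses that taking a primitive is a bounded operation. Hypothesis (H3) is a weak quantitative form of injectivity, which allows severe ill-conditioning. Admissibility is preserved when $B$ increases.

\begin{definition}[Teachers]
Let $\cM_B$ be the set of measures $\mu^*=\sum_j a_j^*\delta_{w_j^*}$ with $e^{-B}\le|a_j^*|\le B$, whose atoms are at distance at least $1/B$ from each other and from $\R\setminus K$. Set $\cL_B^*=\inf_{\mu^*\in\cM_B}\norm{\phi_{\mu^*}-f^*}^2$.
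\end{definition}

Under (H1), a teacher has at most $B^2$ atoms, and $|\mu^*|\le B^3$.

\begin{definition}[Spread initialization]
A parameter is $B$-spread if $\norm{a}_2\le B$, if $\norm{\phi(w_i)}\le B$ for all $i$, and if every subinterval of $K$ of length $m^{-1/4}$ contains at least $m^{2/3}$ of the $w_i$.
\end{definition}

The usual independent initializations are spread with high probability, see Lemma~\ref{lem:init}.

\section{Cauchy transforms to obtain exact Kurdyka-\Loja{} inequalities}\label{sec:kl}

\subsection{Context: testing the gradient in one direction}

The variational bound of \citet[Proposition~3.4]{robin2022} estimates a gradient by testing it against a chosen direction. We use the direction $(a,0)$, which rescales all amplitudes, and we keep track of the sign of the result. Write
\[ N=\norm{a}_2,\qquad \lambda=\log(1/\cL). \]
For $E\ge0$, consider the inequality
\begin{equation}\label{eq:test}
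4B\,\langle a,\nabla_a\cL\rangle\ \ge\ \cL-E\,\norm{\nabla\cL}.
\end{equation}

\begin{proposition}[Descent with amplitude control]\label{prop:descent}
At any time at which a gradient flow satisfies $\cL>0$ and \eqref{eq:test},
\[ \cL\le(4BN+E)\norm{\nabla\cL},\qquad \norm{\partial_t\theta}\le(4BN+E)\,\partial_t\lambda,\qquad \partial_t(N^2)\le\frac{E^2}{8B}\,\partial_t\lambda. \]
\end{proposition}

\begin{proof}
The first bound is the Cauchy-Schwarz inequality. The second follows from the first and $\partial_t\lambda=\norm{\nabla\cL}^2/\cL$. For the third, $2B\,\partial_t(N^2)\le E\norm{\nabla\cL}-\cL\le E^2\norm{\nabla\cL}^2/(4\cL)$.
\end{proof}

If $E$ were comparable to $N$, the last bound would allow amplitudes as large as a power of $1/\cL$. We therefore need \eqref{eq:test} with an $E$ that hardly depends on $N$.

\subsection{Contribution: an inequality that sustains its own hypothesis}

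Fix a $B$-admissible dictionary and a teacher $\mu^*\in\cM_B$. Define
\[ \nu=\mu_\theta-\mu^*,\qquad G(z)=2\langle\phi(z),\phi_{\mu_\theta}-f^*\rangle,\qquad \alpha=\sum_j|a_j^*G(w_j^*)|. \]
Then $\partial_{a_i}\cL=G(w_i)$ and $\partial_{u_i}\cL=\chi'(u_i)\,a_iG'(w_i)$. We consider parameters that do worse than the teacher, in the sense that
\begin{equation}\label{eq:worse}
\cL>(1+1/B)\,\cL^*,\qquad\text{where }\cL^*=\norm{\phi_{\mu^*}-f^*}^2.
\end{equation}
In that case $\norm{\phi_\nu}\le2\sqrt{\cL}$, and $\int G\dd\nu=\cL-\cL^*+\norm{\phi_\nu}^2\ge\cL/(2B)$. Since $\langle a,\nabla_a\cL\rangle=\int G\dd\nu+\int G\dd\mu^*$, inequality \eqref{eq:test} follows from
\begin{equation}\label{eq:alpha}
4B\alpha\le\cL+E\norm{\nabla\cL}.
\end{equation}
The gradient controls $G$ at the student's neurons, and the task is to transfer this control to the teacher's neurons. Polynomial approximation does so while the student's neurons are dense and the loss is not too small.

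\begin{proposition}[Early phase]\label{prop:early}
Let $\Lambda\ge B\ge10$. Assume \eqref{eq:worse} and $\lambda\le\Lambda$, and that every subinterval of $K$ of length $1/(128B\Lambda^2)$ contains some $w_i$. Then \eqref{eq:test} holds with $E=8B^4$.
\end{proposition}

A finite network cannot meet this hypothesis for all $\Lambda$. The next statement takes over at small losses.

\begin{proposition}[Late phase]\label{prop:late}
There is an absolute constant $c_0$ with the following property. Let $B\ge c_0$ and $m\ge1$, and let $\theta$ satisfy \eqref{eq:worse}, $\lambda\ge1$, and
\[ \lambda\ \ge\ \big(B+\log(1+\norm{a}_1)+\log\lambda\big)^{c_0}. \]
Then \eqref{eq:test} holds with $E=\lambda^{-3/4}N+\sqrt m\,\lambda^{13/4}$.
\end{proposition}

The idea is that the residues of $C_\nu G$ and $C_\nu G'$ at the student's neurons are given by the gradient. Comparing the two products bounds $C_\nu G'$, so $G'$ is small wherever $C_\nu$ is large. From each teacher neuron, we follow a path in the complex plane along which a normalized version of $C_\nu$ increases. The path ends at a pole, that is, at a student neuron, and $G$ changes little along it.

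The square of the coefficient $\lambda^{-3/4}$ is integrable at infinity. By Proposition~\ref{prop:descent}, the amplitudes therefore grow only polynomially in $\lambda$, and the hypothesis of Proposition~\ref{prop:late} persists along the flow.

\begin{theorem}[Global convergence at polynomial width]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $B\ge c$ and $m\ge B^c$. For every $B$-admissible dictionary, every $B$-spread $\theta_0$ and every target $f^*\in\cH$, the gradient flow satisfies
\[ \forall t>0,\qquad \cL(\theta_t)\le\max\Big\{\Big(1+\frac1B\Big)\cL_B^*,\ \ 25B^2m\,\frac{\log^8(e+t)}{t}\Big\}. \]
Moreover, as long as $\cL>(1+1/B)\cL_B^*$,
\begin{equation}\label{eq:kl}
\norm{\nabla\cL}\ge\frac{\cL}{5B\sqrt m\,\log^4(e+1/\cL)},\qquad \norm{a}_2\le\sqrt m\,\log^4(e+1/\cL).
\end{equation}
\end{theorem}

In particular, the loss tends to zero whenever $f^*=\phi_{\mu^*}$ for some $\mu^*\in\cM_B$. The three statements above are proved in Appendices~\ref{app:early}, \ref{app:late} and~\ref{app:main}.

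\section{Case studies}\label{sec:cases}

In this section, $P\ge3$ bounds the parameters of the problem and $c$ is a sufficiently large absolute constant. All initial parameters are independent, and the initial amplitudes are centered Gaussians of variance $1/m$.

\subsection{Periodic signal recovery, from random initialization}

Let $f_\theta(x)=\sum_{i\le m}a_i\sin(\omega_ix)$ with $\omega_i=\chi(u_i)$, and let $\cL(\theta)=\norm{f_\theta-f^*}_{L^2(\cD)}^2$. Fix a bandwidth $\Omega\in[1/P,P]$. Assume that $\cD$ has a density $p$ with
\begin{equation}\label{eq:density}
p(x)\le Pe^{-|x-y|/P}\,p(y)\qquad\text{whenever $y$ lies between $0$ and $x$},
\end{equation}
and that we are in one of the following two cases.
\begin{itemize}
\item[(i)] \emph{Free frequencies:} $\chi(u)=u$, and $p(x)\ge e^{-P(1+|x|)}$ for all $x$.
\item[(ii)] \emph{Confined frequencies:} $\chi(u)=2\Omega\tanh(u/(2\Omega))$, and $p\ge e^{-P}$ on $[-1/P,1/P]$.
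\end{itemize}
Case (ii) includes Gaussian sampling, and the uniform window $[-R,R]$ of \citet{robin2022} for any $R\in[1/P,P]$. Case (i) includes Laplace sampling, and the same window mixed with a standard Laplace distribution of weight as small as $e^{-P/2}$.

Let $\mathcal F_P$ be the set of signals $\sum_{j\le k}a_j^*\sin(\omega_j^*x)$ with $e^{-P}\le|a_j^*|\le P$, such that all gaps in the sequence $0<\omega_1^*<\dots<\omega_k^*<\Omega$ are at least $1/P$. Every finite sum of sines belongs to $\mathcal F_P$ for some $\Omega$ and $P$. No relation between the gaps and the window is imposed.

\begin{proposition}[Global recovery]\label{prop:sine}
Let $m\ge P^c$, and draw the initial frequencies from a density that is at least $1/P$ on $(-\Omega,\Omega)$. With probability at least $1-e^{-\sqrt m}$, for all $f^*\in L^2(\cD)$ and all $t>0$,
\[ \cL(\theta_t)\le\max\Big\{\Big(1+\frac1P\Big)\inf_{f\in\mathcal F_P}\norm{f-f^*}_{L^2(\cD)}^2,\ \ P^cm\,\frac{\log^8(e+t)}{t}\Big\}. \]
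If $f^*\in\mathcal F_P$, then in addition $f_{\theta_t}\to f^*$ in $L^2$ of every bounded interval, and in the sense of distributions
\[ \sum_ia_i(\delta_{\omega_i}-\delta_{-\omega_i})\ \longrightarrow\ \sum_ja_j^*(\delta_{\omega_j^*}-\delta_{-\omega_j^*}). \]
\end{proposition}

The proof, in Appendix~\ref{app:sine}, applies equally to cosines. If $p$ is even, the flow of a network with $m$ sines and $m$ cosines splits into two independent flows, which covers signals with phases.

The same network also fits every sufficiently fine sample of the window.

\begin{proposition}[More samples than parameters]\label{prop:samples}
Let $\chi$ be as in case (ii), let $R\in[1/P,P]$, and let $\cD$ be uniform on the midpoints of $n$ equal cells of $[-R,R]$. The conclusions of Proposition~\ref{prop:sine} hold for every $n\ge m^5$. If $f^*\in\mathcal F_P$, the mean squared error on $[-R,R]$ is at most twice the training loss.
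\end{proposition}

\subsection{Spike deconvolution, without a penalty}

Let $h\in L^2(\R)$ be a real filter of unit norm, and consider the model $\sum_ia_ih(\cdot-\chi(u_i))$ in $\cH=L^2(\R)$, with $K=(-\Omega,\Omega)$.

\begin{proposition}[Deconvolution]\label{prop:deconv}
If $p=|\widehat h|^2/(2\pi)$ and $\chi$ satisfy \eqref{eq:density} and either (i) or (ii), then this dictionary is $P^c$-admissible.
\end{proposition}

Theorem~\ref{thm:main} thus gives convergence to zero loss for signed spikes at any separation, with a width polynomial in the inverse separation. The Lorentzian filter falls under (i), and the Gaussian and ideal low-pass filters under (ii).

\subsection{Sigmoid networks with trainable biases}

Let $\sigma(x)=1/(1+e^{-x})$ and $f_\theta(x)=\sum_{i\le m}a_i\sigma(x-u_i)$, with unconstrained biases $u_i$. Let $\cD$ be any probability distribution on $\R$ that dominates $e^{-P}$ times the Lebesgue measure of $[0,1]$.

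\begin{proposition}[Sigmoid teachers]\label{prop:sigmoid}
Let $m\ge P^c$, and draw the initial biases from a density that is at least $1/P$ on $[-\log(2P),\log(2P)]$. With probability at least $1-e^{-\sqrt m}$, the loss bound of Proposition~\ref{prop:sine} holds with $\mathcal F_P$ replaced by the set of networks $\sum_ja_j^*\sigma(x-u_j^*)$ that have $e^{-P}\le|a_j^*|\le P$ and $1/P$-separated biases in $[-\log P,\log P]$.
\end{proposition}

The proof, in Appendix~\ref{app:sigmoid}, uses the coordinate $w=e^u$, in which the network is itself a Cauchy transform.

\subsection{Limits of loss thresholds and of the exponent}

\begin{proposition}[Two obstructions]\label{prop:obstruction}
Consider the sine network with $\cD$ uniform on $[-1,1]$ and $f^*=\sin$, with either choice of $\chi$ and $\Omega=2$. For every $m$:
\begin{itemize}
\item[(a)] There is a sequence of parameters along which $\nabla\cL\to0$ and $\cL\to v_m>0$. The values $v_m$ tend to zero as $m\to\infty$.
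\item[(b)] There is a bounded sequence of parameters along which $0<\cL\to0$ and $\norm{\nabla\cL}=O(\cL^{1-1/(2m)})$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:obstruction}. By (a), a small loss alone gives no lower bound on the gradient. By (b), no inequality $\norm{\nabla\cL}\ge\kappa\,\cL^\gamma$ with a fixed $\gamma<1$ holds near the global minima at all widths, even if $\kappa$ depends on the width.

\section{Conclusion}

For admissible dictionaries, a fixed polynomial width suffices for gradient flow to reach zero loss with infinite data. Extra neurons are used only to enter a region where the loss is very small and the amplitudes are moderate. The flow then remains in that region and converges, wherever the neurons move.

The result has limits. It concerns continuous time, and the exponent $c$ is large and has not been optimized. Free frequencies combined with an exactly bounded window are not covered, because (H3) fails there. Finally, the argument relies on division of functions of one complex variable, and does not apply to neurons with several nonlinear parameters.

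\begin{thebibliography}{99}
\bibitem[Braess(1986)]{braess1986} D.~Braess. \emph{Nonlinear Approximation Theory}. Springer, 1986.
\bibitem[Chizat(2022)]{chizat2022} L.~Chizat. Sparse optimization on measures with over-parameterized gradient descent. \emph{Mathematical Programming}, 2022.
\bibitem[Chizat and Bach(2018)]{chizat2018} L.~Chizat and F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. \emph{NeurIPS}, 2018.
\bibitem[De Castro et~al.(2026)]{decastro2026} Y.~De Castro, S.~Gadat and C.~Marteau. Fast Spawn\&Prune (FS\&P): global convergence of stochastic conic particle gradient descent via birth/death process. arXiv:2605.19784, 2026.
\bibitem[Erd\'elyi(2016)]{erdelyi2016} T.~Erd\'elyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.
\bibitem[Ferreira Da Costa and Chi(2023)]{dacosta2023} M.~Ferreira Da Costa and Y.~Chi. Local geometry of nonconvex spike deconvolution from low-pass measurements. \emph{IEEE Journal on Selected Areas in Information Theory}, 2023.
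\bibitem[Hayes et~al.(2023)]{hayes2023} B.~Hayes, C.~Saitis and G.~Fazekas. Sinusoidal frequency estimation by gradient descent. \emph{ICASSP}, 2023.
\bibitem[Marion and Berthier(2023)]{marion2023} P.~Marion and R.~Berthier. Leveraging the two-timescale regime to demonstrate convergence of neural networks. \emph{NeurIPS}, 2023.
\bibitem[Meier and Luenberger(1967)]{meier1967} L.~Meier and D.~Luenberger. Approximation of linear constant systems. \emph{IEEE Transactions on Automatic Control}, 1967.
\bibitem[Petit et~al.(2026)]{petit2026} R.~Petit, C.~Poon and G.~Peyr\'e. On the global convergence of gradient flow for wide shallow models beyond homogeneous nonlinearities. arXiv:2605.10775, 2026.
\bibitem[Poppel et~al.(2026)]{poppel2026} M.~Poppel, M.~Baumann, S.~W\"olckert, C.~Linnhoff-Popien and J.~Stein. How far can a trainable frequency move? Resolution, grids and coupling in trainable-frequency quantum models. arXiv:2602.23409, 2026.
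\bibitem[Robin et~al.(2022)]{robin2022} D.~A.~R.~Robin, K.~Scaman and M.~Lelarge. Convergence beyond the over-parameterized regime using Rayleigh quotients. \emph{NeurIPS}, 2022. arXiv:2301.08117.
\bibitem[Scaman et~al.(2022)]{scaman2022} K.~Scaman, C.~Malherbe and L.~Dos Santos. Convergence rates of non-convex stochastic gradient descent under a generic \Loja{} condition and local smoothness. \emph{ICML}, 2022.
\bibitem[Smale(1981)]{smale1981} S.~Smale. The fundamental theorem of algebra and complexity theory. \emph{Bulletin of the AMS}, 1981.
\bibitem[Titchmarsh(1986)]{titchmarsh1986} E.~C.~Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}, 2nd edition. Oxford University Press, 1986.
\bibitem[Traonmilin and Aujol(2020)]{traonmilin2020} Y.~Traonmilin and J.-F.~Aujol. The basins of attraction of the global minimizers of the non-convex sparse spike estimation problem. \emph{Inverse Problems}, 2020.
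\bibitem[Xu and Du(2023)]{xu2023} W.~Xu and S.~S.~Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. \emph{COLT}, 2023.
\bibitem[Zhou and Ge(2024)]{zhou2024} M.~Zhou and R.~Ge. How does gradient descent learn features: a local analysis for regularized two-layer neural networks. arXiv:2406.01766, 2024.
\bibitem[Zhou et~al.(2021)]{zhou2021} M.~Zhou, R.~Ge and C.~Jin. A local convergence theory for mildly over-parameterized two-layer neural network. \emph{COLT}, 2021.
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Notation summary}

\begin{center}
\begin{tabular}{ll}
\toprule
$\nu=\mu_\theta-\mu^*$ & student measure minus teacher measure\\
$G(z)=2\langle\phi(z),\phi_{\mu_\theta}-f^*\rangle$ & correlation of a neuron with the residual\\
$\alpha=\sum_j|a_j^*G(w_j^*)|$, \ $\Gamma=\sum_i|a_iG(w_i)|$ & its weighted size at the teacher and at the student\\
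$N=\norm a_2$, \ $\lambda=\log(1/\cL)$, \ $g=\norm{\nabla\cL}_1$ & amplitude norm, log-precision, $\ell^1$ norm of the gradient\\
$S=\{w_1,\dots,w_m\}$ & positions of the student's neurons\\
$\Disc_r$, \ $\rho=1/(16B)$ & open disc of radius $r$ about $0$, local length scale\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Details omitted from the main text}

We use two classical facts. Markov's inequality states that a polynomial $T$ of degree at most $n$ satisfies $\sup_J|T'|\le(2n^2/|J|)\sup_J|T|$ on an interval $J$. The second fact concerns a function $f$ holomorphic near $\overline{\Disc}_r$ with $|f|<e^{A}|f(0)|$, where $A>1$. It has $O(A)$ zeros $z_l$ in $\overline{\Disc}_{r/2}$ by Jensen's formula, and $f'/f=\sum_l(z-z_l)^{-1}+O(A/r)$ on $\Disc_{r/4}$ \citep[Section~3.9, Lemma~$\alpha$]{titchmarsh1986}. Integrating with respect to area gives
\begin{equation}\label{eq:logder}
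\int_{\Disc_{r/4}}|f'/f|=O(Ar).
\end{equation}

\begin{lemma}[Random initialization]\label{lem:init}
Let $B\ge3$ and $m\ge B^c$, for a large absolute constant $c$. Let the $a_i$ be independent centered Gaussians of variance $1/m$, and the $w_i$ be independent with density at least $1/B$ on an interval $K$ of length at most $B$. With probability at least $1-e^{-\sqrt m}$, we have $\norm a_2\le2$, and every subinterval of $K$ of length $\frac23m^{-1/4}$ contains at least $2m^{2/3}$ of the $w_i$.
\end{lemma}

\begin{proof}
Cut $K$ into cells of length $\frac13m^{-1/4}$, discarding any shorter remainder. There are at most $3Bm^{1/4}$ cells, and each subinterval in the statement contains one. The expected count in a cell is at least $m^{3/4}/(3B)\ge4m^{2/3}$. By Chernoff's bound, the count is below $2m^{2/3}$ with probability at most $\exp(-m^{2/3}/2)$. Also $\mathbb P(\norm a_2>2)\le e^{-m/2}$. A union bound concludes.
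\end{proof}

The next lemma lifts a ray through an analytic map, a device familiar from the analysis of Newton's method \citep{smale1981}. The weight $W$ keeps the lifted path inside a prescribed disc.

\begin{lemma}[Ascent path]\label{lem:path}
Let $\Phi$ be a real rational function with $\Phi(0)=1$ and no pole on $|z|=\delta$. Assume that the mean of $\max(\log|\Phi|,-1)$ on this circle is at most $-1/2$. Then there are a holomorphic function $W$ on $\Disc_\delta$ with $0<|W|\le2$, and a continuous path $\zeta:[1,\infty]\to\Disc_\delta\cap\{\im z\ge0\}$, smooth except at finitely many points, such that $\zeta(1)=0$ and $(\Phi W)(\zeta(s))=s$. In particular, $\zeta(\infty)$ is a pole of $\Phi$.
\end{lemma}

\begin{proof}
Let $U$ be the harmonic extension to the disc of the continuous boundary function $\max(\log|\Phi|,-1)$. Then $U\ge-1$, $U(0)\le-1/2$ and $U(\bar z)=U(z)$. Let $W$ be holomorphic with $\log|W|=U(0)-U$ and $W(0)=1$. It is real on the real axis, and $0<|W|\le e^{1/2}$.

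As $|z|\to\delta$, we have $\limsup|\Phi W|\le e^{-1/2}<3/4$. Hence $\Phi W$ is nonconstant and proper over $\{|v|>3/4\}\cup\{\infty\}$, and so it is a finite branched covering of this set. The path $[1,\infty]$ therefore has a lift starting from $0$, which is smooth away from the finitely many critical values.

Between critical values, lifts are determined by one point. A lift that meets the real axis on such an interval thus coincides there with its conjugate. Reflecting the parts that lie in the lower half-plane gives the required path.
\end{proof}

\subsection{Proofs omitted from the main text}

\subsubsection{Early phase (Proposition~\ref{prop:early})}\label{app:early}

\begin{proof}
Fix a teacher atom $w^*$, and let $J=[w^*-\rho,w^*+\rho]$. Let $T$ be the Taylor polynomial of $G$ at $w^*$ of degree $\lceil\Lambda\rceil\le2\Lambda$. Since $|G|\le2B\sqrt\cL$ on the disc of radius $16\rho$ about $w^*$, Cauchy's estimates give $|G-T|\le\varepsilon$ on $J$, where $\varepsilon=\frac2{15}B\sqrt\cL\,16^{-\Lambda}$.

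Some $w_i\in J$ lies within $\rho/(8\Lambda^2)$ of a maximizer of $|T|$ on $J$. By Markov's inequality, $|T(w_i)|\ge\frac12\sup_J|T|$. Therefore
\[ |G(w^*)|=|T(w^*)|\le2|T(w_i)|\le2\norm{\nabla\cL}+2\varepsilon. \]
Summing over the teacher gives $4B\alpha\le8B^4\norm{\nabla\cL}+8B^4\varepsilon$. Since $\sqrt\cL\ge e^{-\Lambda/2}$, the last term is at most $2B^5e^{-2\Lambda}\cL\le\cL$. This proves \eqref{eq:alpha}.
\end{proof}

\subsubsection{Late phase (Proposition~\ref{prop:late})}\label{app:late}

\begin{proof}
Set $\ell=B+\log(1+\norm a_1)+\log\lambda$, so that $\ell\ge c_0$ and $\lambda\ge\ell^{c_0}$. Write $X\lesssim Y$ when $X\le\ell^{c}Y$ for an absolute constant $c$ that does not depend on $c_0$. We take $c_0$ large compared with the finitely many constants that appear.

Fix a teacher atom, of amplitude $a^*$, and translate the variable $w$ so that this atom is at $0$. We will prove
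\begin{equation}\label{eq:goal}
|a^*G(0)|\lesssim\frac{\Gamma+\alpha+\cL}{\lambda}+\lambda^3g.
\end{equation}
This is enough. Summing over at most $B^2$ atoms and absorbing the term in $\alpha$ gives $\alpha\lesssim(\Gamma+\cL)/\lambda+\lambda^3g$. Since $\Gamma\le N\norm{\nabla\cL}$ and $g\le\sqrt{2m}\,\norm{\nabla\cL}$, inequality \eqref{eq:alpha} follows with the stated $E$ once $8B\ell^c\le\lambda^{1/4}$.

The disc $\Disc_{16\rho}$ lies in $\cO$ and contains no other teacher atom. On it, $|G|\le2B\sqrt\cL\le1$. On $\Disc_{8\rho}$, Cauchy's estimate gives $|G'|\le4B^2\sqrt\cL\le1$. The formulas for the gradient give
\[ |G|\le g\ \text{ on }S,\qquad \sum_{|w_i|<8\rho}|a_iG'(w_i)|\le Bg. \]
If $|G(0)|<4(g+\cL^2)$, then \eqref{eq:goal} holds. We therefore assume
\begin{equation}\label{eq:large}
|G(0)|\ge4(g+\cL^2).
\end{equation}
In particular $\dist(0,S)\ge4\cL^2$, and $\nu$ has mass $-a^*$ at $0$. Define
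\[ \Phi(z)=-\frac{z\,C_\nu(z)}{a^*},\qquad H(z)=z\,C_\nu(z)\,G'(z),\qquad H_1(z)=\sum_{|w_i|<8\rho}\frac{w_i\,a_iG'(w_i)}{z-w_i}. \]
Then $\Phi(0)=1$, and the poles of $\Phi$ in $\Disc_{16\rho}$ belong to $S$. The function $H_0=H-H_1$ is holomorphic on $\Disc_{8\rho}$. The absolute values of the numerators in $H_1$ sum to at most $g$, so
\begin{equation}\label{eq:H1}
|H_1(z)|\le g/\dist(z,S),\qquad \int_{\Disc_{3\rho}}|H_1|\lesssim g.
\end{equation}

\paragraph{Step 1: the size of $H_0$.}
For non-real $z\in\Disc_{3\rho}$,
\[ C_\nu(z)G(z)=\int\frac{G(x)}{z-x}\dd\nu(x)+\int\frac{G(z)-G(x)}{z-x}\dd\nu(x). \]
The measure $G\nu$ has total variation at most $\Gamma+\alpha$. By (H2), the second integral has modulus at most $2B\norm{\phi_\nu}\sqrt\cL\le4B\cL$. Hence $\int_{\Disc_{3\rho}}|zC_\nu G|\lesssim\Gamma+\alpha+\cL$.

By \eqref{eq:large}, $|G|<e^{2\lambda}|G(0)|$ on $\Disc_{16\rho}$. So \eqref{eq:logder} with $r=12\rho$ gives $\int_{\Disc_{3\rho}}|G'/G|\lesssim\lambda$. Writing $H=(zC_\nu G)(G'/G)$, and using the Cauchy-Schwarz inequality and \eqref{eq:H1}, we obtain
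\[ \int_{\Disc_{3\rho}}|H_0|^{1/2}\lesssim M^{1/2},\qquad\text{where }M=\lambda(\Gamma+\alpha+\cL)+g. \]
The function $|H_0|^{1/2}$ is subharmonic, so $|H_0|\lesssim M$ on $\Disc_{2\rho}$. By Cauchy's estimate,
\begin{equation}\label{eq:H0}
|H_0|+|H_0'|\lesssim M\qquad\text{on }\overline{\Disc}_\rho.
\end{equation}

\paragraph{Step 2: $H_0$ is smaller if there are neurons on both sides.}
Let $\tau=\lambda^{-2}<\rho$, and set
\[ w_+=\min\big((S\cap[\tau,\rho])\cup\{\rho\}\big),\qquad w_-=\max\big((S\cap[-\rho,-\tau])\cup\{-\rho\}\big). \]
Let $b=\max(w_+,-w_-)$. We claim that
\begin{equation}\label{eq:H0small}
|H_0(z)|\lesssim M(b+|z|)+\lambda^4g\qquad\text{on }\Disc_\rho.
\end{equation}
If $b=\rho$, this follows from \eqref{eq:H0}. Otherwise both $w_\pm$ belong to $S$. Let $\xi$ maximize $|G|$ on $J=[w_-,w_+]$, and put $Y=|G(\xi)|\ge4(g+\cL^2)$.

The Taylor polynomial $T$ of $G$ at $0$ of degree $n=\lceil\lambda\rceil$ satisfies $|G-T|\le16^{-\lambda}\le\cL^2$ on $J$. Thus $|T|\le2Y$ on $J$, and Markov's inequality gives $|T'|\le2n^2Y/\tau$ there. For every $w\in S\cap J$,
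\[ |T(\xi)-T(w)|\ge Y-g-2\cL^2\ge Y/2. \]
As the endpoints of $J$ are in $S$, this gives $\dist(\xi,S)\ge\tau/(4n^2)$. So $\xi$ is an interior extremum of the real function $G$, and is not a pole of $\Phi$. Hence $H(\xi)=0$, and $|H_0(\xi)|=|H_1(\xi)|\le16\lambda^4g$. Now \eqref{eq:H0} implies \eqref{eq:H0small}.

\paragraph{Step 3: $\Phi$ is small on most of a small circle.}
Assume $b=w_+$, the other case being its mirror image. Then $\nu$ has no atom in $(\tau,b)$. Put $q=\lambda/(16\ell^2)$ and $V=1+B|\nu|$, and write $y=\im z$. Consider the rectangle $|\re z|\le2$, $|y|\le1$. We have $(4Bq)^{4Bq}\le e^{\lambda/4}$ and $\norm{\phi_\nu}\le2e^{-\lambda/2}$. Hypothesis (H3) with parameter $4q$, together with conjugation, therefore gives $|C_\nu|\le Ve^{-4q}$ on the horizontal sides. Everywhere, $|C_\nu|\le V/|y|$.

Define the entire functions
\[ \psi(z)=e^{-qz^2}\cos\Big(q\sqrt{(z-\tau)(z-b)}\Big),\qquad Q(z)=C_\nu(z)\psi(z)-\int\frac{\psi(x)}{z-x}\dd\nu(x). \]
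On the support of $\nu$ we have $|\psi|\le1$. On the rectangle, the cosine has modulus at most $e^{3q}$. So $|\psi|\le1$ on the vertical sides and $|\psi|\le e^{4q}$ on the horizontal sides. On the whole boundary, $|Q|\le2V/|y|$ and $|z^2-4|\le9|y|$. The maximum principle for $(z^2-4)Q$ gives $|Q|\le6V$ on $\Disc_\rho$, and thus
\begin{equation}\label{eq:Cpsi}
|C_\nu\psi|\le2V/|y|\qquad\text{on }\Disc_\rho.
\end{equation}

Choose $\delta>0$ with $\pm\delta\notin S$ and $\ell^4\le\frac q6\sqrt{\delta(b+\delta)}\le2\ell^4$. Then
\begin{equation}\label{eq:delta}
\delta(b+\delta)\lesssim\lambda^{-2},\qquad \delta\lesssim\lambda^{-1}.
\end{equation}
In particular $\delta<\rho$ and $q\delta^2\le1/2$. Also $\delta\ge\delta(b+\delta)\ge2\tau$.

Let $z=\delta e^{\ii\vartheta}$ with $0<\vartheta<\pi$. Write $z-\tau=d_1e^{\ii\vartheta_1}$ and $z-b=d_2e^{\ii\vartheta_2}$, with $\vartheta_1,\vartheta_2\in(0,\pi)$. We have $\delta/2\le d_1\le2\delta$ and $d_1+d_2\ge b-\delta/2$, so $d_1+d_2\ge(b+\delta)/4$. By concavity of the sine, $v=|\im\sqrt{(z-\tau)(z-b)}|$ satisfies
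\[ v=\sqrt{d_1d_2}\,\sin\frac{\vartheta_1+\vartheta_2}2\ \ge\ \frac y2\,\frac{d_1+d_2}{\sqrt{d_1d_2}}\ \ge\ \frac y2\sqrt{\frac{d_1+d_2}{d_1}}\ \ge\ \frac{\sin\vartheta}6\sqrt{\delta(b+\delta)}. \]
Since $|\psi(z)|\ge\frac12\sinh(qv)$, inequality \eqref{eq:Cpsi} and $|C_\nu|\le V/y$ give $|C_\nu|(1+\sinh(qv))\le5V/y$. Using $1+\sinh s\ge e^s/2$, and then conjugation, we obtain on the whole circle
\[ \log|\Phi(\delta e^{\ii\vartheta})|\le\log\frac{10V}{|a^*|}+\log\frac1{|\sin\vartheta|}-\ell^4|\sin\vartheta|. \]
The first term is $O(\ell)$. The right-hand side is therefore at most $-1$ when $|\sin\vartheta|\ge\ell^{-2}$. The remaining angles have measure $O(\ell^{-2})$ and contribute $O(1/\ell)$ to the mean. So the mean of $\max(\log|\Phi|,-1)$ is at most $-1/2$.

\paragraph{Step 4: integration along the ascent path.}
Take $W$ and $\zeta$ from Lemma~\ref{lem:path}, and set $\eta=\cL^2$. Since $\dist(\zeta(1),S)>\eta$ and $\zeta(\infty)\in S$, there is a first $s_1<\infty$ with $\dist(\zeta(s_1),S)=\eta$. At that point $|G(\zeta(s_1))|\le g+\eta$.

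Remove from $\Disc_\delta$ the downward vertical half-lines that start at the points of $S$. The remaining domain is simply connected and contains $\zeta([1,s_1])$. Let $\Psi$ be the primitive of $HW$ on it with $\Psi(0)=0$. Along the path, $HW=-a^*G'\Phi W=-a^*sG'$. Integration by parts gives
\[ -a^*\big(G(\zeta(s_1))-G(0)\big)=\frac{\Psi(\zeta(s_1))}{s_1}+\int_1^{s_1}\frac{\Psi(\zeta(s))}{s^2}\dd s. \]
The corners of the path cause no difficulty: as functions of the upper limit, both sides are continuous and have the same derivative outside a finite set. The weights on the right sum to one, so
\begin{equation}\label{eq:transport}
|a^*G(0)|\le B(g+\eta)+\sup_{s\le s_1}|\Psi(\zeta(s))|.
\end{equation}
In particular, the length of the path plays no role.

Let $z=\zeta(s)$ with $s\le s_1$, and consider the segment $z_r=(1-r)z+r\,\ii\delta/2$ for $r\in[0,1]$. It lies in the domain of $\Psi$, has length at most $2\delta$, and satisfies
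\[ \dist(z_r,S)\ge\max(\eta-2r\delta,\ r\delta/2)\ge(\eta+r\delta)/7. \]
By \eqref{eq:H1}, the integral of $|H_1|$ along it is at most $14g\log(1+\delta/\eta)\lesssim\lambda g$. Join both $0$ and $\zeta(s)$ to $\ii\delta/2$ in this way. With $|W|\le2$, \eqref{eq:H0small} and \eqref{eq:delta}, we get
\[ |\Psi(\zeta(s))|\lesssim\delta(b+\delta)M+\delta\lambda^4g+\lambda g\lesssim M/\lambda^2+\lambda^3g. \]
Inserting this bound and the value of $M$ in \eqref{eq:transport} proves \eqref{eq:goal}.
\end{proof}

\subsubsection{Global convergence (Theorem~\ref{thm:main})}\label{app:main}

For the early phase we borrow an argument of \citet[Proposition~4.6]{robin2022}: many neurons start in each small interval, so a short trajectory cannot empty it. The joint integration of the loss and the length follows their use of \citet{scaman2022}.

\begin{proof}
Fix $\mu^*\in\cM_B$, and let $t_*\in[0,\infty]$ be the first time at which \eqref{eq:worse} fails. Choose an absolute constant $c_1\ge10$ such that $\lambda^{1/c_1}+6\log\lambda\le\lambda^{1/c_0}$ for all $\lambda\ge2^{c_1}$, and set $\Lambda=(B+\log m)^{c_1}$. Take $c$ large enough that $B\ge c$ and $m\ge B^c$ imply $B\ge\max(c_0,10)$ and $m\ge\Lambda^{100}$. We first prove \eqref{eq:kl} on $[0,t_*)$.

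\emph{Early phase.} Let $t_1\le t_*$ be the first time at which $t=t_*$, or $\lambda\ge\Lambda$, or $\norm{\theta_t-\theta_0}\ge\Lambda^3$. Consider a subinterval of $K$ of length $1/(128B\Lambda^2)\ge3m^{-1/4}$. Its middle third initially contains at least $m^{2/3}$ neurons. By (H1), each must change its $u_i$ by at least $m^{-1/4}/B$ to leave the interval. Emptying the interval thus requires $\norm{\theta_t-\theta_0}\ge m^{1/12}/B>\Lambda^3$. So Proposition~\ref{prop:early} applies on $[0,t_1)$.

Initially $\norm{\phi_\nu}\le B^2\sqrt m+B^4$, so $\cL(\theta_0)\le8B^8m+2\cL^*$. For $t<t_1$, it follows that $\cL(\theta_0)/\cL(\theta_t)\le8B^8me^\Lambda+2\le e^{2\Lambda}$. Hence $\lambda$ increases by at most $2\Lambda$, and Proposition~\ref{prop:descent} gives
\[ N^2\le B^2+16B^7\Lambda\le\Lambda^2,\qquad \cL\le5B\Lambda\norm{\nabla\cL},\qquad \norm{\theta_t-\theta_0}\le10B\Lambda^2<\Lambda^3. \]
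As $\Lambda\le\sqrt m$, this proves \eqref{eq:kl} on $[0,t_1)$. It also shows that if $t_1<t_*$, then $\lambda\ge\Lambda$ and $N^2\le m$ at time $t_1$. These two bounds hold as well when $t_1=0<t_*$.

\emph{Late phase.} On $[t_1,t_*)$ we have $\lambda\ge\Lambda$. As long as $N^2\le m\lambda^8$, we have $\norm a_1\le m\lambda^4$, and therefore
\[ B+\log(1+\norm a_1)+\log\lambda\le\lambda^{1/c_1}+6\log\lambda\le\lambda^{1/c_0}. \]
Propositions~\ref{prop:late} and~\ref{prop:descent} then give $\partial_t(N^2)\le(\lambda^{-3/2}N^2+m\lambda^{13/2})\,\partial_t\lambda$. By Gr\"onwall's lemma,
\[ N^2\le e^{2/\sqrt\Lambda}\,(m+m\lambda^{15/2})\le4m\lambda^{15/2}<m\lambda^8. \]
By continuity, $N^2\le m\lambda^8$ on all of $[t_1,t_*)$. There $4BN+E\le5B\sqrt m\,\lambda^4$, which proves \eqref{eq:kl}.

\emph{Rate.} On $[0,t_*)$, the increasing function $y=1/\cL$ satisfies $\partial_ty\ge1/(25B^2m\log^8(e+y))$ by \eqref{eq:kl}. Hence $y_t\log^8(e+y_t)\ge t/(25B^2m)$. Whether $y_t\le t$ or $y_t>t$, this implies $\cL(\theta_t)\le25B^2m\log^8(e+t)/t$. For $t\ge t_*$, we have $\cL(\theta_t)\le(1+1/B)\cL^*$. Taking the infimum over $\mu^*$ concludes.
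\end{proof}

\subsection{Computations for periodic signals and deconvolution}\label{app:sine}

\paragraph{Admissibility.}
Take $\cH=L^2(\cD;\R^2)$, $I=\chi(\R)$, $K=(-\Omega,\Omega)$, and $\phi(w)(x)=\frac12(\sin wx,\cos wx)$. We check (H1)--(H3) with $B$ a large absolute power of $P$. For (H1) and (H2), we may assume $|\im z|\le1/(4P)$.

For (H1), we have $3/4\le\chi'\le1$ on $\chi^{-1}(K)$. Taking $y=x/2$ in \eqref{eq:density} gives $\int e^{|x|/(2P)}p(x)\dd x\le2P$. So $\phi$ is holomorphic on the strip $|\im z|<1/(4P)$, with $\norm{\phi(z)}^2\le2P$.

For (H2), let $A(v_1,v_2)=(v_2,-v_1)$, so that $\partial_x\phi(w)=wA\phi(w)$. The function $Y=\int\frac{\phi(w)-\phi(z)}{w-z}\dd\nu(w)$ satisfies $Y(0)=0$ and $Y'=zAY+A\phi_\nu$. Hence
\begin{equation}\label{eq:volterra}
Y(x)=\int_0^xe^{z(x-y)A}A\,\phi_\nu(y)\dd y,\qquad\text{with }\norm{e^{zsA}}_{\mathrm{op}}\le e^{|s\im z|}.
\end{equation}
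By \eqref{eq:density}, $\sqrt p\,|Y|$ is bounded by the convolution of $\sqrt p\,|\phi_\nu|$ with $\sqrt P\,e^{-|\cdot|/(4P)}$. Young's inequality gives $\norm Y\le8P^{3/2}\norm{\phi_\nu}$.

For (H3), let $\widehat\nu(s)=\int e^{-\ii sw}\dd\nu(w)$, so that $|\widehat\nu(s)|=2|\phi_\nu(s)|$. We have $C_\nu(z)=-\ii\int_0^\infty e^{\ii zs}\,\widehat\nu(s)\dd s$ when $\im z=1$. Splitting this integral at $s=q$ reduces (H3) to
\begin{equation}\label{eq:fourier}
\norm{\widehat\nu}_{L^2[-q,q]}\le(Bq)^{Bq}\norm{\phi_\nu}+e^{-q}|\nu|\qquad(q\ge1).
\end{equation}
In case (i), the left-hand side is at most $2e^{Pq}\norm{\phi_\nu}$. In case (ii), let $d=\lceil200Pq\rceil$, and let $T$ be the Taylor polynomial of $\widehat\nu$ at $0$ of degree $d-1$. Since $\nu$ is supported in $[-2P,2P]$, we have $|\widehat\nu(s)-T(s)|\le|\nu|(2eP|s|/d)^d$.

On $J=[-1/P,1/P]$, the Legendre expansion shows that $\sup_J|T|$ is at most $d$ times the root mean square of $T$. Thus $\sup_J|T|\le d\,(e^{2P}\norm{\phi_\nu}+|\nu|(2e/d)^d)$. Chebyshev's growth bound gives $\sup_{[-q,q]}|T|\le(2Pq)^d\sup_J|T|$. Therefore
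\[ \sup_{[-q,q]}|\widehat\nu|\le d\,(2Pq)^de^{2P}\norm{\phi_\nu}+(d+1)(4ePq/d)^d|\nu|. \]
As $4ePq/d\le e^{-2}$, multiplying by $\sqrt{2q}$ gives \eqref{eq:fourier}.

\begin{proof}[Proof of Proposition~\ref{prop:sine}]
Consider the above dictionary with $2m$ neurons and target $(f^*,0)$, and denote its loss by $\widetilde\cL$. The parameter $\widetilde\theta=((a,-a),(u,-u))$ represents $(f_\theta,0)$, so $\widetilde\cL(\widetilde\theta)=\cL(\theta)$.

The isometry $((a,a'),(u,u'))\mapsto((-a',-a),(-u',-u))$ only changes the sign of the second component of the output. It therefore preserves $\widetilde\cL$, and $\nabla\widetilde\cL$ is tangent to its fixed subspace. On that subspace, the partial derivatives of $\cL$ are twice those of $\widetilde\cL$. So $\theta_t$ corresponds to the flow of $\widetilde\cL$ at time $2t$.

On the event of Lemma~\ref{lem:init}, $\widetilde\theta_0$ is $B$-spread. Each signal $f\in\mathcal F_P$ has $(f,0)=\phi_{\mu^*}$, with $\mu^*=\sum_ja_j^*(\delta_{\omega_j^*}-\delta_{-\omega_j^*})\in\cM_B$. Theorem~\ref{thm:main} gives the loss bound.

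Now let $f^*\in\mathcal F_P$ and $\nu=\mu_{\widetilde\theta}-\mu^*$. If the loss vanishes at some time, \eqref{eq:fourier} gives $\nu=0$. Otherwise $\lambda\to\infty$, and $|\nu|=O(\lambda^4)$ by \eqref{eq:kl}, for fixed $m$ and $B$. With $q=\lambda/(4B\log\lambda)$, inequality \eqref{eq:fourier} gives
\[ \norm{\widehat\nu}_{L^2[-q,q]}\le e^{-\lambda/4}+O(\lambda^4e^{-q})\longrightarrow0. \]
This proves convergence on bounded intervals. For a smooth compactly supported $\varphi$, Fourier inversion bounds $|\int\varphi\dd\nu|$ by $\norm{\widehat\varphi}_2\norm{\widehat\nu}_{L^2[-q,q]}+|\nu|\int_{|s|>q}|\widehat\varphi|$. This tends to zero, because $\widehat\varphi$ decays faster than any power.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:samples}]
The proof of Theorem~\ref{thm:main} uses (H2) and (H3) only for the difference of a student and a teacher. Here such a measure has at most $2m+B^2\le3m$ atoms.

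\citet[Theorems~2.3 and~9.1]{erdelyi2016} proves the following for $T(x)=\sum_{j\le s}c_je^{\ii\xi_jx}$ with real $\xi_j$. With norms taken on $[0,1]$ and an absolute constant $C$,
\[ \norm T_\infty\le\frac{\pi s}2\norm T_2,\qquad \norm{T'}_\infty\le C\Big(s^5+\sum_j\xi_j^2\Big)^{1/2}\norm T_\infty. \]
Apply this to $\widehat\nu$, after rescaling $[-R,R]$ to $[0,1]$, so that $|\xi_j|\le4P^2$. The Lipschitz constant of $|T|^2$ is $O(m^{9/2})\norm T_2^2$. For $n\ge m^5$, the empirical and uniform means of $|\phi_\nu|^2$ are therefore within a factor of two of each other.

This proves the last claim. It also transfers \eqref{eq:fourier}, and hence (H3), from the uniform distribution to $\cD$, after doubling $B$. By \eqref{eq:volterra}, $\sup_{[-R,R]}|Y|\le2\int_{-R}^R|\phi_\nu|\le6R\norm{\phi_\nu}_{L^2(\cD)}$, which gives (H2). Finally (H1) holds because $|\phi(z)(x)|\le e^{R|\im z|}$ on the window. The proof of Proposition~\ref{prop:sine} now applies.
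\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deconv}]
By Plancherel's identity, $\langle h(\cdot-w),h(\cdot-w')\rangle=\int\cos((w-w')s)\,p(s)\dd s=4\langle\phi(w),\phi(w')\rangle$. The dictionary is thus the image of $2\phi$ under a linear isometry between the closed spans. Hypotheses (H1)--(H3) carry over with $2B$ in place of $B$.
\end{proof}

\subsection{Computations for sigmoid networks}\label{app:sigmoid}

\begin{proof}[Proof of Proposition~\ref{prop:sigmoid}]
Take $\chi=\exp$, $I=(0,\infty)$, $K=(1/(2P),2P)$, and $\phi(w)(x)=1/(1+we^{-x})$ in $L^2(\cD)$. Let $B$ be a large absolute power of $P$. For $\re z>0$ we have $|\phi(z)(x)|\le1$, which gives (H1). Hypothesis (H2) follows from
\[ \frac{\phi(w)-\phi(z)}{w-z}=-\frac{e^{-x}}{1+ze^{-x}}\,\phi(w),\qquad \Big|\frac{e^{-x}}{1+ze^{-x}}\Big|\le\frac1{\re z}. \]

For (H3), normalize $|\nu|=1$ and let $\varepsilon=\norm{\phi_\nu}$. If $\varepsilon>e^{-Bq}$, then $|C_\nu(z)|\le1\le(Bq)^{Bq}\varepsilon$. So assume $\varepsilon\le e^{-Bq}$, and let $J=[-2,-1]$. The identity $\phi_\nu(x)=-e^xC_\nu(-e^x)$ gives $\int_J|C_\nu|^2\le e^P\varepsilon^2$. Both $|C_\nu|$ and $|C_\nu'|$ are at most one on $J$, so $\sup_J|C_\nu|^3\le8e^P\varepsilon^2$. Hence $\sup_J|C_\nu|\le e^{-Bq/2}$.

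On $\mathcal U=\{z:\dist(z,\R_+)>1/2\}\setminus J$, the function $C_\nu$ is holomorphic and bounded by $2$. Let $z=x+\ii$ with $|x|\le2P+2$. Join $-3/2+\ii/2$ to $z$ by going up to height $4P$, across, and down. This route is covered by a Harnack chain of $O(\log P)$ discs in $\mathcal U$. So the harmonic measure of $J$ in $\mathcal U$, seen from $z$, is at least $P^{-c_2}$ for an absolute constant $c_2$. The two-constants theorem gives $|C_\nu(z)|\le2\exp(-BqP^{-c_2}/2)\le2e^{-q}$, which proves (H3).

In the coordinate $w$, the teacher's atoms are $P^{-2}$-separated and lie in $[1/P,P]$. The initial density is at least $1/(2P^2)$ on $K$. Lemma~\ref{lem:init} and Theorem~\ref{thm:main} conclude.
\end{proof}

\subsection{Computations for the two obstructions}\label{app:obstruction}

\begin{proof}[Proof of Proposition~\ref{prop:obstruction}]
Since $|\chi'|\le1$, it suffices to bound gradients with respect to $(a,\omega)$. The map $\mathsf e(s):x\mapsto\sin(\sqrt s\,x)/\sqrt s$ is entire in $s$. Its divided differences $\mathsf e[s_1],\dots,\mathsf e[s_1,\dots,s_m]$ and $\mathsf e[s_1,\dots,s_m,1]$ are analytic in the $s_i$. They are linearly independent even when nodes coincide, by the independence of exponential monomials. So the squared distance $\kappa(s_1,\dots,s_m)$ from the last one to the span of the others is analytic and positive.

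Newton's interpolation formula writes $f^*=\mathsf e(1)$ as an element of that span plus $\prod_i(1-s_i)\,\mathsf e[s_1,\dots,s_m,1]$. For distinct positive frequencies, it follows that
\[ \min_a\cL=V(\omega),\qquad\text{where }V(\omega)=\kappa(\omega_1^2,\dots,\omega_m^2)\prod_i(1-\omega_i^2)^2. \]
At the minimizing amplitudes, $\nabla\cL=(0,\nabla V)$.

For (a), let $\omega\to0$. Since $V$ is even, $\nabla V\to0$. The limit $v_m=V(0)$ is the squared distance from $\sin$ to the odd polynomials of degree less than $2m$. It is positive and tends to zero as $m\to\infty$.

For (b), take $\omega_i=1+i\eta$ with $\eta\downarrow0$. Then $V$ is of order $\eta^{2m}$, and $\norm{\nabla V}=O(\eta^{2m-1})$. The optimal products $a_i\omega_i$ equal the Lagrange weights at $1$ for the nodes $\omega_i^2$, which stay bounded, plus a correction of size $O(\eta^m\cdot\eta^{1-m})$ from the projection of the remainder. So the sequence is bounded.
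\end{proof}

\end{document}
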